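\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Instance-Optimal Regret for Online Portfolio Selection\\ With Arbitrary Price Relatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the minimax regret of online portfolio selection for every set of possible price relatives, every number of assets, and every horizon. It is governed by an approximate rank of the matrix of trades made by the best constant rebalanced portfolio. One parameter-free algorithm attains this rate for all sets at once, and the logarithmic factor cannot be avoided by any such algorithm. We also give a polynomial-time algorithm whose regret is, up to logarithmic factors, at most the number of factors plus the largest residual norm of the best factor model in hindsight. The price relatives need not be bounded away from zero.
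\end{abstract}

\section{Introduction}

In online portfolio selection (OPS), an investor spreads wealth over $d$ assets for $T$ rounds and competes with the best constant rebalanced portfolio. The worst case is well understood. For large $T$, the optimal regret is of order $d\log T$ \cite{Cover,CO}, and it can now be attained with per-round time independent of $T$ \cite{JSS}. But the factor $d$ comes from horse races, where all assets but one become worthless in every round. The bound says little about thousands of assets that mostly move together.

Data-dependent bounds aim to do better on easier markets. Hazan and Kale \cite{HK} proved one under the no-junk-bonds assumption, which keeps the price relatives away from zero. Tsai, Lin, and Li \cite{TLL} proved small-loss, gradual-variation, and second-order bounds without this assumption, using algorithms with nearly linear per-round time. Each of their bounds is tied to one notion of easiness, and none falls below order $d\log T$. Two questions remain.
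\begin{itemize}
\item Which property of the price relatives determines the regret?
\item Can one algorithm do as well as an investor who is told in advance which price relatives will occur?
\end{itemize}

We answer both. Let $\mathcal R_T(\mathcal A)$ be the minimax regret when the vectors of price relatives $a_t$ are known to lie in a set $\mathcal A$. For a portfolio $u$, let $b_i\in\R^T$ list the returns $a_t(i)/\ip{a_t,u}$ of asset $i$ relative to $u$. We define the \emph{rebalancing rank} $\kappa$ and a larger variant $\kappa_\infty$ by
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa(u)&:=\min_V\Big\{\dim V+\sum_{i=1}^d u(i)\dist(b_i-\one,V)\Big\},\\
\kappa_\infty(u)&:=\min_V\Big\{\dim V+\max_{i\in[d]}\dist(b_i-\one,V)\Big\},
\end{split}
\end{equation}
where $V$ ranges over the linear subspaces of $\R^T$. Each is a number of factors plus the size of what those factors leave unexplained.

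\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all non-zero $a_1,\dots,a_T\in\R^d_+$ and every best portfolio $u^\star$ in hindsight.
\begin{enumerate}
\item Universal Portfolio with the Dirichlet$(1/d,\dots,1/d)$ prior has regret at most $C(1+\kappa(u^\star))\log(2dT)$.
\item It holds that $\kappa(u^\star)\le C\big(1+\mathcal R_T(\{a_1,\dots,a_T\})\big)$.
\item A randomized polynomial-time algorithm has, with high probability, regret at most $C(1+\kappa_\infty(u^\star))\log^5(2dT)$.
\end{enumerate}
\end{theorem}

By the first two statements, knowing the set of price relatives in advance is worth at most a logarithmic factor. They also characterize $\mathcal R_T(\mathcal A)$ for every $\mathcal A$, and they show that one algorithm matches, up to that factor, every valid bound that is a non-decreasing concave function of a non-negative additive statistic of the data (Corollary~\ref{cor}). The third statement gives, for example, regret $\tilde O(k)$ in polynomial time on every market of rank $k$, however many assets it has and however close to zero their price relatives are. To our knowledge, all three statements are new.

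\paragraph{Technical Contributions.}
\begin{itemize}
\item Lemma~\ref{lem:sparse} shows that any portfolio $u$ can be imitated, in logarithmic loss, by one that holds $O(1+\kappa(u))$ assets.
\item Lemma~\ref{lem:lewis} expresses $\kappa(u)$ through regularized Lewis weights. These weights dominate every single trade, so the lower bound needs no bound on the gradients.
\item Algorithm~\ref{alg:track} learns a factor model online while keeping the residual of \emph{every} asset small.
\item Algorithm~\ref{alg:fiber} averages over factor exposures and optimizes over the remaining directions. Log-concavity allows it to normalize each round without knowing the comparator.
\end{itemize}

\paragraph{Notations.}
We assume $d\ge2$ and write $[N]=\{1,\dots,N\}$ and $\ell=\log(2dT)>1$. The probability simplex in $\R^d$ is $\Delta$, and $\one$ is an all-ones vector. The $i$-th entry of $v$ is $v(i)$. The operations $v\odot w$, $v\oslash w$, and $v^2$ are entrywise. Distances are Euclidean, except that $\dist_w$ refers to the norm $\|v\|_w^2=\sum_iw(i)v(i)^2$. Relative entropy is denoted by $\KL$. The notation $\tilde O$ hides powers of $\ell$.

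\section{Related Works}

\subsection{Regret Bounds for Online Portfolio Selection}
Most work on OPS seeks the rate $d\log T$ at a lower computational cost \cite{KV,JOG,JSS}. Besides \cite{HK,TLL}, a few bounds adapt to the data or depend weakly on $d$. Under the no-junk-bonds assumption, exponentiated gradient has regret $O(\sqrt{T\log d})$ \cite{HSSW}. Under the same assumption, the log-determinant analysis of Online Newton Step \cite{HAK} benefits from low rank, but it sums the residual variances over all assets. Without the assumption, Soft-Bayes has regret $\tilde O(\sqrt{nT})$ if only $n$ assets ever win a round \cite{OLL}. Ito et al.\ \cite{Ito} study a different notion of sparsity, a constraint on the number of assets held.

\subsection{Design-Dependent Rates}
The closest result is due to Zhang \cite{Zhang}. For Gaussian regression over an $\ell_1$-ball with any known design, he showed that the minimax risk is a dimension plus a Kolmogorov width, up to a logarithmic factor. His estimator treats a subspace and its complement separately. The quantity $\kappa_\infty$ and the split in Algorithm~\ref{alg:fiber} follow this idea. In OPS, the design is revealed online by an adversary, the loss is unbounded, and the right normalization of each round depends on the comparator.

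For linear or Lipschitz losses, low rank yields regret bounds of square-root type \cite{HKLM,FRS}. For the logarithmic loss, minimax rates have been related to metric entropy \cite{HO,BFR} and characterized for Gaussian location models \cite{Mourtada}. Those results concern a model that is given to the learner.

\subsection{Sparsification and Subspace Tracking}
Lemma~\ref{lem:sparse} is in the spirit of refinements of Maurey's approximation lemma, such as \cite{LS}. The weights in Lemma~\ref{lem:lewis} are a ridge version of $\ell_1$ Lewis weights \cite{CP}. Algorithm~\ref{alg:track} combines the rule for adding directions in online principal component analysis \cite{BGKL} with the multiplicative weights of online load balancing \cite{AAFPW}. Second-order corrections like the one in Algorithm~\ref{alg:fiber} appear in \cite{SL}.

\section{``Dimension'' in Online Portfolio Selection}\label{sec:dim}

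\subsection{Online Portfolio Selection}
In round $t$, \textsc{Investor} chooses $x_t\in\Delta$. Then \textsc{Market} reveals a non-zero $a_t\in\R_+^d$, and \textsc{Investor} pays $f_t(x_t)$, where $f_t(x):=-\log\ip{a_t,x}$. A portfolio $u\in\Delta$ is \emph{admissible} if $\ip{a_t,u}>0$ for all $t$. For such $u$, set
\[
R_T(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad R_T:=\max_uR_T(u).
\]
A \emph{best portfolio} is a minimizer of $\sum_tf_t$ on $\Delta$. For a non-empty $\mathcal A\subseteq\R^d_+\setminus\{0\}$, the minimax regret $\mathcal R_T(\mathcal A)$ is the infimum over algorithms of the supremum of $R_T$ over $\mathcal A^T$. Rescaling $a_t$ changes neither the regret nor \eqref{eq:kappa}, so we assume $\|a_t\|_\infty=1$.

\subsection{Rebalancing Rank}
\begin{definition}
For an admissible $u$, define $b_i,z_i\in\R^T$ by
\[
b_i(t):=\frac{a_t(i)}{\ip{a_t,u}},\qquad z_i:=u(i)(b_i-\one).
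\]
\end{definition}
The number $z_i(t)$ is the amount of asset $i$, as a fraction of wealth, that must be sold after round $t$ to return to $u$. Clearly,
\begin{equation}\label{eq:z}
\kappa(u)=\min_V\Big\{\dim V+\sum_i\dist(z_i,V)\Big\},\qquad \sum_iz_i=0,\qquad \sum_i|z_i(t)|\le2.
\end{equation}
By first-order optimality, $u$ is a best portfolio if and only if
\begin{equation}\label{eq:kkt}
\ip{b_i,\one}\le T\ \text{ for all }i,\quad\text{with equality when }u(i)>0.
\end{equation}
The rebalancing rank lies below several familiar measures of easiness.

\begin{proposition}\label{prop:examples}
Let $u$ be a best portfolio and $A$ the matrix with rows $a_t$.
\begin{enumerate}
\item $\kappa(u)\le|\supp u|$ and $\kappa(u)\le\kappa_\infty(u)\le\operatorname{rank}A$.
\item If $A$ has entries in $[1/2,1]$ and is entrywise within $\epsilon$ of a matrix of rank $k$, then $\kappa_\infty(u)\le k+1+2\epsilon\sqrt T$.
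\item $\kappa(u)\le\min\{2L_T^\star,\sqrt{2dL_T^\star},\sqrt{dQ_T}\}$, where $L_T^\star:=\sum_tf_t(u)$ and $Q_T:=\min_p\sum_t\|u\odot\nabla f_t(u)-p\|_2^2$.
\item If a set of $n$ assets contains a best asset of every round, then $\kappa(u)\le\sqrt{nT}$.
\end{enumerate}
\end{proposition}
Here $Q_T$ is the second-order quantity of \cite{TLL}, evaluated at $u$ instead of the iterates.

\subsection{Sparsity and Lewis Weights}
The next two lemmas drive the upper and the lower bound, respectively.

\begin{lemma}\label{lem:sparse}
For every admissible $u$, there is $v\in\Delta$ with
\[
|\supp v|\le16(\kappa(u)+1),\qquad\sum_{t}\big(f_t(v)-f_t(u)\big)\le20(\kappa(u)+1)\log(2\eu T).
\]
\end{lemma}

\begin{lemma}\label{lem:lewis}
Let $u$ be admissible and $J:=\{i:z_i\ne0\}$. There are $p_i\in(0,1]$, $i\in J$, such that, with $M:=I+\sum_{i\in J}z_iz_i^\top/p_i$,
\[
\ip{z_i,M^{-1}z_i}=p_i^2,\qquad\|z_i\|_\infty\le(1+\sqrt2)p_i,\qquad\sum_{i\in J}p_i\le\kappa(u)\le4\sum_{i\in J}p_i.
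\]
\end{lemma}
Appendix~\ref{app:dim} contains the proofs for this section.

\section{Instance-Optimal Bounds for OPS}\label{sec:opt}

\subsection{Upper Bound}
Algorithm~\ref{alg:up} is Cover's algorithm with a prior of total Dirichlet weight one. It has no parameters and does not use $T$.

\begin{algorithm}[h]
\caption{Universal Portfolio with a Sparse Prior}\label{alg:up}
\begin{algorithmic}[1]
\STATE Let $\mu$ be the Dirichlet$(1/d,\dots,1/d)$ distribution on $\Delta$.
\STATE In round $t$, play the mean of the distribution proportional to $\prod_{s<t}\ip{a_s,x}\,\mu(\mathrm dx)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every admissible $u$, Algorithm~\ref{alg:up} satisfies
\[
R_T(u)\le36(\kappa(u)+1)\log(\eu dT).
\]
\end{theorem}

\subsection{Lower Bound}
On one fixed sequence, some algorithm has zero regret. A lower bound must therefore involve a family of sequences. Ours only resamples the given rounds.

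\begin{theorem}\label{thm:lower}
Let $u$ be a best portfolio for $a_1,\dots,a_T$. There are random indices $\tau_1,\dots,\tau_T\in[T]$, with a law that is a mixture of i.i.d.\ laws and $\Pr(\tau_s=t)\le2/T$ for all $s,t$, such that every algorithm run on $a_{\tau_1},\dots,a_{\tau_T}$ satisfies
\[
\E R_T\ge\frac{\kappa(u)-32}{2304}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:opt}.

\begin{corollary}\label{cor}
Let $\kappa_T(\mathcal A)$ be the supremum of $\kappa(u)$ over sequences in $\mathcal A^T$ and their best portfolios $u$. For an absolute constant $C$, the following hold.
\begin{enumerate}
\item $(\kappa_T(\mathcal A)-32)/2304\le\mathcal R_T(\mathcal A)\le36(\kappa_T(\mathcal A)+1)\log(\eu dT)$.
\item On every sequence, Algorithm~\ref{alg:up} satisfies $R_T\le C\ell\,\big(1+\mathcal R_T(\{a_1,\dots,a_T\})\big)$.
\item Suppose that some algorithm guarantees $R_T\le\Psi(\sum_tg(a_t))$ on $\mathcal A^T$, where $g\ge0$ and $\Psi:\R_+\to\R_+$ is concave and non-decreasing. Then Algorithm~\ref{alg:up} guarantees $R_T\le C\ell\,\big(1+\Psi(\sum_tg(a_t))\big)$ on $\mathcal A^T$.
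\end{enumerate}
\end{corollary}
\begin{proof}
The first two items combine the two theorems. For the third, Jensen's inequality gives $\E\Psi(\sum_sg(a_{\tau_s}))\le\Psi(2\sum_tg(a_t))\le2\Psi(\sum_tg(a_t))$. Theorem~\ref{thm:lower} turns this into a bound on $\kappa(u)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

The third item extends to an infimum of such bounds, by applying it to each. It thus covers concave bounds in $L_T^\star$ and in the empirical variance of the price relatives.

\begin{remark}
The factor $\ell$ in the second item is needed by every algorithm. Let $d=T^2+T$. In each round, let \textsc{Market} play the unit vector of the least-weighted asset not yet used. Its weight is at most $T^{-2}$, so $R_T\ge T\log T$. An investor who knows these $T$ vectors has regret at most $\log\binom{2T-1}{T}\le2T$, using the uniform prior on them \cite{CO}.
\end{remark}

\section{A Polynomial-Time Algorithm}\label{sec:poly}

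The prior of Algorithm~\ref{alg:up} is not log-concave, and we do not know how to run it in polynomial time. This section attains $\kappa_\infty$ by a different method. The proofs are in Appendix~\ref{app:poly}.

\subsection{Subspace Tracking}
Algorithm~\ref{alg:track} receives vectors $v_1,\dots,v_T\in\R^d$. In each round it either enlarges a subspace $F$ or returns a small residual modulo $F$.

\begin{algorithm}[h]
\caption{Subspace Tracker}\label{alg:track}
\begin{algorithmic}[1]
\STATE $F\leftarrow\{0\}$ and $w\leftarrow\one/d$.
\FOR{$t\in[T]$}
\STATE Receive $v_t$. Let $q$ maximize $\dist_{w+q}(v_t,F)^2-16\|q\|_1$ over $q\in\R^d_+$ with $\|q\|_1\le1/16$. Set $w\leftarrow w+q$.
\STATE Let the unit vector $\alpha\in\R^t$ maximize $\dist_w(\sum_{s\le t}\alpha(s)v_s,F)$.
\IF{the maximum is at least $1$}
\STATE \emph{Reject}: enlarge $F$ by the vector $\sum_{s\le t}\alpha(s)v_s$.
\ELSE
\STATE \emph{Accept}: output the element $r_t$ of $v_t+F$ with the least $\|\cdot\|_w$.
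\STATE $w\leftarrow w\odot(\one+r_t^2/16)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Suppose that $\|v_t\|_\infty\le dT$ for all $t$.
\begin{enumerate}
\item The outputs satisfy $\|r_t\|_\infty\le4$ and $\sum_{t\text{ accepted}}r_t(i)^2\le32\ell$ for every $i$.
\item If the $d$ vectors $(v_t(i))_{t\in[T]}$ are all within distance $1$ of one $K$-dimensional subspace of $\R^T$, then at most $2+8K\ell$ rounds are rejected.
\end{enumerate}
\end{lemma}

\subsection{Universal Portfolio over Factor Exposures}
For a subspace $F\subseteq\R^d$, let $\pi_F$ be the orthogonal projection onto $F^\circ:=(F+\R\one)\cap\one^\perp$. The \emph{fibers} are the sets $\Delta_\theta:=\{x\in\Delta:\pi_Fx=\theta\}$. For every $f\in F$, the function $\ip{f,\cdot}$ is constant on each fiber. For $W:\Delta\to\R_+$, define
\[
I_F(W):=\int_{\pi_F\Delta}\max_{x\in\Delta_\theta}W(x)\,\mathrm d\theta,
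\]
with Lebesgue measure on $F^\circ$, or a unit mass if $F^\circ=\{0\}$.

Algorithm~\ref{alg:fiber} maintains a log-concave function $W_t$. Let $F_t$ be the tracker's subspace at the start of round $t$. Draw $\theta\in\pi_{F_t}\Delta$ with density proportional to $\max_{\Delta_\theta}W_t$, and let $X_t$ be the maximizer of $W_t$ on $\Delta_\theta$. Define
\[
J_t(s):=\frac{I_{F_t}\big(W_t\cdot1\{\ip{a_t,\cdot}\ge s\}\big)}{I_{F_t}(W_t)},\qquad
h(s):=\begin{cases}\log(1+s),&-1<s\le1,\\ \log2+(s-1)/2,&s>1.\end{cases}
\]

\begin{algorithm}[h]
\caption{Universal Portfolio over Factor Exposures}\label{alg:fiber}
\textbf{Input:} The horizon $T$ and a scale $\lambda\in[1,2T]$.
\begin{algorithmic}[1]
\STATE $\gamma:=10^{-3}/\ell$, $\ \eta:=10^{-3}\gamma$, and $W_1(x):=\exp(-\lambda\KL(x\|\one/d))$.
\FOR{$t\in[T]$}
\STATE Find $\hat x_t\in\Delta$ with $\|\hat x_t-\E X_t\|_\infty\le1/(dT)$.
\STATE Play $x_t:=(T\hat x_t+\one/d)/(T+1)$ and receive $a_t$.
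\STATE Find an integer $j\ge0$ such that $\nu_t:=2^j\cdot1000\ip{a_t,x_t}$ satisfies $J_t(\nu_t)\le1/\eu$ and, if $j\ge1$, also $J_t(\nu_t/2)\ge1/4$.
\STATE Set $g_t:=a_t/\nu_t$ and send $v_t:=32g_t/\lambda$ to Algorithm~\ref{alg:track}.
\STATE If it accepts, set $\varepsilon_t:=r_t/32$ and $c_t(x):=8\lambda\ip{\varepsilon_t^2,x}$. Otherwise, set $c_t:=0$.
\STATE If it accepts and $j=0$, set $\psi_t(y):=h(\gamma y-\eta)$. Otherwise, set $\psi_t(y):=\gamma y$.
\STATE $W_{t+1}(x):=W_t(x)\exp\big(\psi_t(\ip{g_t,x})-c_t(x)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $J_t(s)=0$ for $s>1$, the least $j$ with $J_t(\nu_t)\le1/\eu$ is a valid choice in Line 5. The number $\nu_t$ serves as an upper estimate of the unknown return $\ip{a_t,u}$. When it is far too small, the linear growth of $\psi_t$ pays for the extra dimensions that the error may cause.

\begin{theorem}\label{thm:poly}
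Split the initial wealth equally among copies of Algorithm~\ref{alg:fiber}, one for each power of two $\lambda\in[1,2T]$. For an absolute constant $C$, the combined investor satisfies
\[
R_T(u)\le C(\kappa_\infty(u)+1)\ell^5\quad\text{for every admissible }u.
\]
\end{theorem}

On bounded markets, $\kappa_\infty$ is itself optimal up to logarithmic factors once each asset may carry an additional constant drift.

\begin{proposition}\label{prop:drift}
If $a_t\in[1/2,1]^d$ for all $t$, then every $u\in\Delta$ satisfies
\[
\kappa_\infty(u)\le C\log(2d)\Big(1+\sup_{\omega\in[1/2,2]^d}\mathcal R_T(\{a_1\oslash\omega,\dots,a_T\oslash\omega\})\Big).
\]
\end{proposition}

\paragraph{Time Complexity.}
We count convex programs and singular value decompositions of polynomial size as exact polynomial-time operations. The tracker uses one of each per round, since $\dist_w(v,F)^2$ is concave in $w$. The density of $\theta$ is log-concave and is evaluated by a convex program. Its support lies between balls of radii $1/d$ and $1$, and its logarithm varies by at most $(2dT)^2$ (Appendix~\ref{app:fiber}). Such a density can be sampled in polynomial time to any inverse-polynomial total variation error \cite{LV}.

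The entries of $\E X_t$ and the values $J_t(s)$ are expectations of $[0,1]$-valued functions of $\theta$, each computed by convex programming. Sample averages therefore implement Line 3. For Line 5, estimate $J_t$ within $0.05$ at the $O(\ell)$ candidates and take the first estimate that is at most $0.3$. All estimates succeed with probability $1-\delta$ in time $\mathrm{poly}(d,T,\log(1/\delta))$. Theorem~\ref{thm:poly} holds on that event, even against an adaptive \textsc{Market}.

\section{Concluding Remarks}
The rebalancing rank determines the minimax regret of OPS on every set of price relatives, up to an additive constant and one logarithmic factor. We leave three questions open. First, can $\kappa$, rather than $\kappa_\infty$, be attained in polynomial time? Second, can $\kappa_\infty$ be attained at a cost close to that of \cite{TLL}? Algorithm~\ref{alg:fiber} has large constants and is not meant to be practical. Third, $\kappa$ ignores the order of the rounds. Is there a comparable characterization for order-dependent notions such as gradual variation?

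\appendix

\section{Proofs in Section~\ref{sec:dim} (Rebalancing Rank)}\label{app:dim}

\subsection{Proof of Proposition~\ref{prop:examples}}
Let $D$ be the diagonal matrix with entries $1/\ip{a_t,u}$. The $b_i$ are the columns of $DA$, and $\one=DAu$. For the first item, let $V$ be the span of the $z_i$, or the column space of $DA$. For the second, let $A'$ be the matrix of rank $k$, let $V$ be spanned by $\one$ and the columns of $DA'$, and note that $\|D\|\le2$.

For the remaining items, $V=\{0\}$ gives $\kappa(u)\le\sum_i\|z_i\|_2$. Since $b_i(t)\ge a_t(i)$,
\[
\sum_i|z_i(t)|=2\sum_iu(i)(1-b_i(t))_+\le2(1-\ip{a_t,u})\le2f_t(u).
\]
Thus $\kappa(u)\le2L_T^\star$. As $|z_i(t)|\le1$, also $\sum_i\|z_i\|_2^2\le2L_T^\star$. By \eqref{eq:kkt}, the vectors $u\odot\nabla f_t(u)$ have mean $-u$, so $\sum_i\|z_i\|_2^2=Q_T$. The Cauchy--Schwarz inequality completes the third item. Finally, if $S$ is the set in the fourth item, then Jensen's inequality and \eqref{eq:kkt} give
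\[
\kappa(u)^2\le\sum_t\sum_iu(i)(b_i(t)-1)^2\le\sum_t\max_ib_i(t)\le\sum_{i\in S}\ip{b_i,\one}\le nT.
\]

\subsection{Proof of Lemma~\ref{lem:sparse}}
Let $V$ attain the minimum in \eqref{eq:z}, and put $k:=\dim V$ and $V':=V+\R\one$. In this proof $i$ ranges over $\supp u$. Set $\rho_i:=\dist(z_i,V)+1/(2d)$ and $\rho:=\sum_i\rho_i$, so that $k+\rho\le\kappa(u)+1/2$. Let $\phi(s):=2s-s^2$ on $[0,1]$ and $\phi(s):=1$ for $s\ge1$. Minimize
\[
G(y):=\Big\|\sum_iy_iz_i\Big\|_2^2+2\sum_i\phi(\rho_iy_i)
\]
subject to $y\ge0$, $\sum_iu(i)y_i=1$, and $\sum_iy_iz_i\perp V'$. The feasible set is compact and contains $\one$, and $G(\one)\le4\rho$. Let $y$ be a minimizer, $\zeta:=\sum_iy_iz_i$, and $n_1:=|\{i:\rho_iy_i\ge1\}|$. Then
\begin{equation}\label{eq:G}
\|\zeta\|_2^2+2n_1\le4\rho.
\end{equation}

Let $N:=\{i:0<\rho_iy_i<1\}$. Consider the vectors $\xi\in\R^N$ for which the direction $(\xi_i/\rho_i)_{i\in N}$ preserves the equality constraints. They form a subspace of dimension at least $|N|-k-2$. Let $E$ be the matrix whose columns are the projections of $z_i/\rho_i$, $i\in N$, onto $(V')^\perp$. These columns have norm at most $1$. The second derivative of $G$ along such a direction is $2\|E\xi\|_2^2-4\|\xi\|_2^2$, and it must be non-negative. Summing over an orthonormal basis of the subspace gives
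\[
2(|N|-k-2)\le\|E\|_{\mathrm F}^2\le|N|.
\]
Hence $|N|\le2k+4$.

The portfolio $v_0:=u\odot y$ satisfies $\ip{a_t,v_0}/\ip{a_t,u}=1+\zeta(t)$. Let $B:=\{t:\zeta(t)<-1/2\}$ and $n:=|B|\le4\|\zeta\|_2^2$. By \eqref{eq:G}, $n+n_1\le16\rho$. Form $v$ by scaling $v_0$ by $1-n/(2T)$ and adding, for each $t\in B$, weight $1/(2T)$ on a best asset of round $t$. Then $|\supp v|\le2k+4+16\rho\le16(\kappa(u)+1)$.

For $t\in B$, we have $f_t(v)-f_t(u)\le\log(2T)$. For $t\notin B$,
\[
f_t(v)-f_t(u)\le-\log\Big(1-\frac n{2T}\Big)-\log(1+\zeta(t))\le\frac nT-\zeta(t)+\zeta(t)^2.
\]
Since $\zeta\perp\one$, we have $-\sum_{t\notin B}\zeta(t)=\sum_{t\in B}\zeta(t)\le0$. The total excess loss is therefore at most $n\log(2\eu T)+\|\zeta\|_2^2\le20\rho\log(2\eu T)$.

\subsection{Proof of Lemma~\ref{lem:lewis}}
The case $J=\emptyset$ is trivial. Otherwise, the function $\sum_ip_i+\log\det(I+\sum_iz_iz_i^\top/p_i)$ on $(0,\infty)^J$ tends to infinity when any $p_i$ tends to $0$ or $\infty$. At a minimizer, stationarity gives $\ip{z_i,M^{-1}z_i}=p_i^2$. Since $M\succeq z_iz_i^\top/p_i$, the left-hand side is at most $p_i$. So $p_i\le1$.

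The Cauchy--Schwarz inequality gives $|z_i(t)|\le p_i\sqrt{M_{tt}}$. By \eqref{eq:z},
\[
M_{tt}=1+\sum_iz_i(t)^2/p_i\le1+2\sqrt{M_{tt}},
\]
so $\sqrt{M_{tt}}\le1+\sqrt2$. This bounds $\|z_i\|_\infty$.

Next, $\tr(I-M^{-1})=\tr((M-I)M^{-1})=\sum_ip_i$. Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $2$. Then $\dim V\le2\sum_ip_i$ and $\dist(z_i,V)^2\le2p_i^2$, so $\kappa(u)\le4\sum_ip_i$. Conversely, let $V$ be arbitrary and $P$ the projection onto $V^\perp$. Since $\|M^{-1}z_i\|_2\le p_i$,
\[
\tr(I-M^{-1})\le\dim V+\sum_i\ip{Pz_i,M^{-1}z_i}/p_i\le\dim V+\sum_i\dist(z_i,V).
\]

\section{Proofs in Section~\ref{sec:opt} (Instance-Optimal Bounds)}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:upper}}
We use the expansion of Cover and Ordentlich \cite{CO}. The wealth of Algorithm~\ref{alg:up} is $\int\prod_t\ip{a_t,x}\,\mu(\mathrm dx)$. The integrand is a non-negative combination of monomials $\prod_ix(i)^{n_i}$ with $\sum_in_i=T$. For any $v\in\Delta$,
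\[
\int\prod_ix(i)^{n_i}\mu(\mathrm dx)=\frac1{T!}\prod_{i}\prod_{j=0}^{n_i-1}\Big(j+\frac1d\Big)\ge\frac1{T!}\prod_{i:n_i>0}\frac{n_i!}{dT}\ge(dT)^{-|\supp v|}\prod_iv(i)^{n_i}.
\]
The last step is trivial if $n_i>0$ for some $i\notin\supp v$. Otherwise it holds because multinomial probabilities are at most $1$. Hence $R_T(v)\le|\supp v|\log(dT)$. Now take $v$ from Lemma~\ref{lem:sparse}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The random market.}
For $x\in\Delta$, let $P_x(t):=T^{-1}\sum_ix(i)b_i(t)$. By \eqref{eq:kkt}, $P_x$ has total mass at most $1$, with equality if $\supp x\subseteq\supp u$. Also, $z_i\perp\one$ for all $i$.

Take $p$ and $M$ from Lemma~\ref{lem:lewis}. Let $\sigma_j$, $j\in J$, be independent Bernoulli variables with means $p_j/2$. Put $y_j:=1/2+\sigma_j/p_j$ for $j\in J$ and $y_j:=1$ otherwise. Then $\E y_j=1$, and $\operatorname{Var}y_j\le1/(2p_j)$ for $j\in J$. Let $S:=\sum_ju(j)y_j\ge1/2$ and $v:=u\odot y/S$. Given $\sigma$, draw $\tau_1,\dots,\tau_T$ independently from $P_v$. We have
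\begin{equation}\label{eq:Pv}
TP_v(t)=1+\frac1S\sum_jy_jz_j(t)=\frac1S\sum_ju(j)y_jb_j(t)\le2\sum_ju(j)y_jb_j(t).
\end{equation}
Taking expectations gives $\Pr(\tau_s=t)\le2/T$.

We may condition on any randomness of the algorithm. Its regret against $v$ is the logarithm of $\prod_sP_v(\tau_s)/\prod_sP_{x_s}(\tau_s)$. The denominator is a function of $\tau$ with total mass at most $1$. Writing $\mathcal I$ for mutual information and using the independence of the $\sigma_i$, we get
\begin{equation}\label{eq:MI}
\E R_T\ge\mathcal I(\sigma;\tau)\ge\sum_{i\in J}\mathcal I(\sigma_i;\tau).
\end{equation}

\paragraph{A statistic that detects $\sigma_i$.}
Fix $i\in J$ with $\beta:=u(i)/p_i\le1/8$, and let $\xi:=M^{-1}z_i/p_i$. Since $M\one=\one$ and $\ip{\xi,M\xi}=1$,
\[
\ip{\xi,\one}=0,\qquad\ip{\xi,z_i}=p_i,\qquad\|\xi\|_2^2+\sum_{j\in J}\ip{\xi,z_j}^2/p_j=1.
\]
Let $Y:=\sum_s\xi(\tau_s)$ and $X:=\sum_jy_j\ip{\xi,z_j}$. By \eqref{eq:Pv}, $\E[Y\mid\sigma]=X/S$. We can write $X=X_0+\sigma_i$ and $S=S_0+\beta\sigma_i$, where $(X_0,S_0)$ is independent of $\sigma_i$, $S_0\ge1/2$, and $\E S_0\le1$. Since $\sum_jz_j=0$, we have $\E X_0=-p_i/2$. Moreover,
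\[
\operatorname{Var}X_0\le\sum_{j\in J\setminus\{i\}}\frac{\ip{\xi,z_j}^2}{2p_j}\le\frac{1-p_i}2.
\]
Thus $\E X_0^2\le1/2$ and $\E(X_0+1)^2\le3/2$.

Let $\E_0$ and $\E_1$ denote expectations given $\sigma_i=0$ and $\sigma_i=1$. Then
\[
\E_1Y-\E_0Y=\E\Big[\frac1{S_0+\beta}-\frac{\beta X_0}{S_0(S_0+\beta)}\Big]\ge\frac1{1+\beta}-\frac{4\beta}{\sqrt2}\ge\frac12.
\]
For the second moments, \eqref{eq:Pv} gives
\[
\E[Y^2\mid\sigma]\le4X^2+2\sum_t\xi(t)^2\sum_ju(j)y_jb_j(t).
\]
Under $\E_0$, the inner sum has mean at most $1$. Under $\E_1$, its mean is at most $1+(z_i(t)+u(i))/p_i\le4$, by Lemma~\ref{lem:lewis}. Hence $\E_0Y^2\le4$ and $\E_1Y^2\le14$.

\paragraph{Conclusion.}
Let $\Pi_0,\Pi_1$ be the conditional laws of $\tau$ given $\sigma_i$, and let $\Pi$ be its law. Write $H(\Pi_0,\Pi_1):=\|\sqrt{\Pi_0}-\sqrt{\Pi_1}\|_2$. By the Cauchy--Schwarz inequality,
\[
1/4\le2(\E_0Y^2+\E_1Y^2)H^2(\Pi_0,\Pi_1)\le36H^2(\Pi_0,\Pi_1).
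\]
Since $\KL\ge H^2$ and $p_i/2\le1/2$,
\[
\mathcal I(\sigma_i;\tau)\ge\frac{p_i}2\big(H^2(\Pi_0,\Pi)+H^2(\Pi_1,\Pi)\big)\ge\frac{p_i}4H^2(\Pi_0,\Pi_1)\ge\frac{p_i}{576}.
\]
The excluded indices have $p_i<8u(i)$, so their weights sum to at most $8$. By \eqref{eq:MI} and Lemma~\ref{lem:lewis}, $\E R_T\ge(\kappa(u)/4-8)/576$.

\section{Proofs in Section~\ref{sec:poly} (Polynomial-Time Algorithm)}\label{app:poly}

\subsection{Proof of Lemma~\ref{lem:track}}
Consider an accepted round, and let $s_t:=\|r_t\|_w^2<1$, with $w$ taken after Line 3. Comparing $q$ with $0$ shows that $16\|q\|_1\le s_t<1$. The constraint on $\|q\|_1$ is therefore inactive. The partial derivatives of the objective are $r_t(i)^2-16$, so $\|r_t\|_\infty\le4$.

The total weight $\|w\|_1$ grows by at most $s_t/8$ in an accepted round and by at most $1/16$ in a rejected one. It thus stays below $2T$. Each $w(i)$ starts at $1/d$ and never decreases, so $\sum_t\log(1+r_t(i)^2/16)\le\ell$. The first item follows from $\log(1+s)\ge s/2$ on $[0,1]$.

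For the second item, let $m$ be the number of rejections, $\bar w$ the final weights, and $G$ the Gram matrix of $v_1,\dots,v_T$ in the $\bar w$-inner product. By assumption, the eigenvalues of $G$ beyond the $K$ largest sum to at most $\|\bar w\|_1$. Every eigenvalue is at most $\tr G\le2d^2T^4\le\eu^{4\ell-1}$.

At any moment, let $N$ be the matrix whose rows are the $w$-orthogonal residuals modulo $F$ of the vectors received so far, multiplied entrywise by $\sqrt w$. Thus
\[
\|N^\top\alpha\|_2=\dist_w\Big(\sum_s\alpha(s)v_s,F\Big)\quad\text{for all }\alpha.
\]

\paragraph{Rejections are bounded by the weights.}
In a rejected round, $\alpha$ is a top left singular vector of $N\ne0$, so it lies in the range of $N$. The vectors $\alpha$ of earlier rejections, padded with zeros, lie in the kernel of $N^\top$. Hence the $m$ vectors $\alpha$ are the orthonormal columns of a matrix $U$.

Now $U^\top GU$ is the Gram matrix of the vectors added to $F$. Each has $\bar w$-distance at least $1$ from the span of the earlier ones, because the weights only increase. So $\det(U^\top GU)\ge1$. The $j$-th largest eigenvalue of $U^\top GU$ is at most that of $G$. If $m\ge K$, apply $\log x\le x-1$ to all but the $K$ largest to get $0\le K(4\ell-1)+\|\bar w\|_1-(m-K)$. In all cases,
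\begin{equation}\label{eq:m}
m\le4K\ell+\|\bar w\|_1.
\end{equation}

\paragraph{The weights are bounded by the rejections.}
Let $Q$ be the sum of $\min\{\varsigma^2,1\}$ over the singular values $\varsigma$ of $N$. Raising $w$ increases $NN^\top$, and appending a row increases $N^\top N$, so neither decreases $Q$. Regard row $t$ as appended after Line 3. In an accepted round, all singular values are below $1$ at that moment, so appending the row increases $Q$ by exactly $s_t$. A rejection deletes the top singular value and decreases $Q$ by $1$.

At the end, $NN^\top\preceq G$, so $Q\le K+\|\bar w\|_1$. Therefore $\sum_ts_t\le K+\|\bar w\|_1+m$, and
\[
\|\bar w\|_1\le1+\frac m{16}+\frac{K+\|\bar w\|_1+m}8,\qquad\text{that is,}\qquad14\|\bar w\|_1\le16+2K+3m.
\]
With \eqref{eq:m}, this yields $11m\le16+58K\ell$, which proves the second item.

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:fiber}
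We first analyze one copy. Write $I_t:=I_{F_t}(W_t)$, so that $I_1=1$. Call an accepted round \emph{ordinary} if $j=0$ and \emph{uncertain} if $j\ge1$. Let $m$ and $m'$ count the rejected and uncertain rounds, respectively. By Lines 3 and 4, entrywise,
\begin{equation}\label{eq:x}
\E X_t\le(1+1/T)x_t,\qquad x_t\ge\one/(2dT).
\end{equation}
In particular, $\|g_t\|_\infty\le dT/500$ and $\|v_t\|_\infty\le dT$. By Lemma~\ref{lem:track}, $\|\varepsilon_t\|_\infty\le1/8$ and $\sum_tc_t(x)\le\lambda\ell/4$ on $\Delta$. Each $\psi_t$ is concave and continuously differentiable on $\R_+$, with derivative in $[0,1]$.

In Steps 1--3, we fix a round and write $X=X_t$, $Y=\ip{g_t,X}$, and $y=\ip{g_t,x}$.

\paragraph{Step 1: Tails.}
The function $(\theta,s)\mapsto\max_{x\in\Delta_\theta}W_t(x)1\{\ip{a_t,x}\ge s\}$ is log-concave. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $J_t$ is log-concave. As $J_t(0)=1$ and $J_t(\nu_t)\le1/\eu$, it follows that $J_t(b\nu_t)\le\eu^{1-b}$ for all $b\ge0$. Using $\eu^{sy}=1+\int_0^\infty s\eu^{sb}1\{y\ge b\}\,\mathrm db$, we obtain
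\begin{equation}\label{eq:mgf}
\E\,\eu^{sY}\le\frac{I_{F_t}(W_t\eu^{sy})}{I_t}\le1+\frac{\eu s}{1-s},\qquad0<s<1.
\end{equation}
The right-hand side is at most $1.003$ for $s=\gamma$ and at most $4$ for $s=1/2$.

\paragraph{Step 2: Within a fiber.}
For almost every $\theta$, the fiber contains a strictly positive point. The maximizer $X$ is then strictly positive, because the entropy has infinite slope at the boundary. The function $-\log W_t-\lambda\KL(\cdot\|\one/d)$ is convex, so first-order optimality gives $W_t(x)\le W_t(X)\eu^{-\lambda\KL(x\|X)}$ on the fiber. For $\|\zeta\|_\infty\le1$, the variational formula for relative entropy gives
\[
\ip{\zeta,x}-\KL(x\|X)\le\log\sum_iX(i)\eu^{\zeta(i)}\le\ip{\zeta+\zeta^2,X}.
\]
Hence
\begin{equation}\label{eq:fiber}
W_t(x)\le W_t(X)\exp\big(\lambda\ip{\zeta,X-x}+\lambda\ip{\zeta^2,X}\big),\qquad x\in\Delta_\theta.
\end{equation}

Suppose that the round is accepted. Then $F_{t+1}=F_t$ and $\lambda\varepsilon_t\in g_t+F_t$, so $\lambda\ip{\varepsilon_t,X-x}=Y-y$ on the fiber. Take $\zeta=\psi_t'(Y)\varepsilon_t-8\varepsilon_t^2$, which satisfies $\zeta^2\le4\varepsilon_t^2$. The exponent in \eqref{eq:fiber} is then at most $\psi_t'(Y)(Y-y)+c_t(x)-c_t(X)/2$. By the concavity of $\psi_t$, we get $W_{t+1}(x)\le W_t(X)\eu^{\psi_t(Y)-c_t(X)/2}$. Integrating over $\theta$,
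\begin{equation}\label{eq:step}
I_{t+1}/I_t\le\E\exp\big(\psi_t(Y)-c_t(X)/2\big).
\end{equation}
With $\zeta=8\varepsilon_t$ instead, the exponent is $8(Y-y)+8c_t(X)$. Restricting to $y\ge1/2$ gives
\begin{equation}\label{eq:J}
J_t(\nu_t/2)\le\E\min\big\{1,\exp(8Y+8c_t(X)-4)\big\}.
\end{equation}

\paragraph{Step 3: One round.}
\begin{itemize}
\item \emph{Ordinary rounds.} We have $\eu^{h(s)}\le1+s+\eu^s1\{s>1\}$. By \eqref{eq:x}, $\E[\gamma Y-\eta]\le\eta/T$. By \eqref{eq:mgf},
\[
\E\big[\eu^{\gamma Y}1\{Y>1/\gamma\}\big]\le\eu^{1-1/(2\gamma)}\,\E\,\eu^{Y/2}\le4\eu^{1-500\ell}\le\frac1{2T}.
\]
So \eqref{eq:step} gives $I_{t+1}/I_t\le1+1/T$.

\item \emph{Uncertain rounds.} By \eqref{eq:x}, $\E Y\le10^{-3}$, so $\Pr(Y>1/8)\le0.008$. By Line 5 and \eqref{eq:J},
\[
1/4\le0.008+\Pr(c_t(X)>1/8)+\eu^{-2}.
\]
Thus $\Pr(c_t(X)>1/8)\ge1/10$ and $\E\,\eu^{-c_t(X)/2}\le1-1/170$. By \eqref{eq:mgf} and \eqref{eq:step},
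\[
I_{t+1}/I_t\le\E[\eu^{\gamma Y}-1]+\E\,\eu^{-c_t(X)/2}\le0.998\le\eu^{-\eta\ell}.
\]

\item \emph{Rejected rounds.} The space $F^\circ$ gains at most one orthogonal coordinate, which ranges over an interval of length at most $\sqrt2$ on $\Delta$. Hence $I_{t+1}\le\sqrt2\,I_{F_t}(W_{t+1})\le2I_t$, by \eqref{eq:mgf}.
\end{itemize}
Summing over the rounds,
\begin{equation}\label{eq:Iup}
\log I_{T+1}\le1+m\log2-\eta\ell m'.
\end{equation}

\paragraph{Step 4: The comparator.}
Fix an admissible $u$. Let $y_t:=\ip{g_t,u}$ and $D_t:=f_t(x_t)-f_t(u)$, so that $D_t\le\ell$ by \eqref{eq:x}. In an ordinary round,
\[
\psi_t(y_t)\ge\log(1-\eta+\eta\eu^{D_t})\ge\eta D_t.
\]
In any other round, $\psi_t(y_t)\ge0\ge\eta D_t-\eta\ell$. Call a round \emph{exceptional} if $\gamma y_t>160\ell^2$, and let $n$ count these rounds. Since $h(s)\ge s/2$ for $s\ge0$, an exceptional round of any type has $\psi_t(y_t)\ge\eta D_t+40\ell^2$. Therefore
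\begin{equation}\label{eq:Wu}
\log W_{T+1}(u)\ge\eta R_T(u)+40n\ell^2-\eta\ell(m+m')-2\lambda\ell.
\end{equation}

On $\Delta$, each $\log W_t$ varies by at most $2\lambda\ell+dT^2\le(2dT)^2=\eu^{2\ell}$. By concavity, $W_{T+1}\ge W_{T+1}(u)/\eu$ on the set $(1-\eu^{-2\ell})u+\eu^{-2\ell}\Delta$. For any $F$, the set $\pi_F\Delta$ contains the ball of radius $1/d$ in $F^\circ$, and hence a cube of side $\eu^{-2\ell}$. As $\dim F_{T+1}^\circ\le m$,
\[
\log I_{T+1}\ge\log W_{T+1}(u)-1-4m\ell.
\]
Combining this with \eqref{eq:Iup} and \eqref{eq:Wu} gives
\begin{equation}\label{eq:reg}
\eta R_T(u)+40n\ell^2\le2\lambda\ell+2+5m\ell.
\end{equation}

\paragraph{Step 5: The number of rejections.}
Let $V$ attain $\kappa_\infty(u)=k+\rho$, where $k=\dim V$. We have $v_t(i)=32y_tb_i(t)/\lambda$. Multiply the $t$-th coordinate of every vector in $V+\R\one$ by $y_t$, and add the coordinate axes of the exceptional rounds. The resulting subspace has dimension at most $k+1+n$. Every vector $(v_t(i))_{t\in[T]}$ is within $\lambda_0/\lambda$ of it, where
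\[
\lambda_0:=32\cdot160\ell^2\rho/\gamma=O(\rho\ell^3).
\]
If $\lambda\ge\lambda_0$, Lemma~\ref{lem:track} gives $m\le2+8(k+1+n)\ell$. The terms containing $n$ then cancel in \eqref{eq:reg}, and
\[
\eta R_T(u)\le2\lambda\ell+52(k+1)\ell^2.
\]
If $\lambda_0\le T$, some copy has $\lambda_0\le\lambda\le2\lambda_0+1$, and its regret is $O((k+1)\ell^3+\rho\ell^5)$. If $\lambda_0>T$, every copy has regret at most $T\ell=O(\rho\ell^4)$. Splitting the wealth adds at most $\log(2+\log_2T)$. This proves the theorem.

\subsection{Proof of Proposition~\ref{prop:drift}}
Let $\mathcal R$ be the supremum in the statement and $K:=33+2304\mathcal R$. Take $v\in\Delta$, and define $b_i^v(t):=a_t(i)/\ip{a_t,v}$ and $\omega(i):=\ip{b_i^v,\one}/T\in[1/2,2]$. Then $v\odot\omega\in\Delta$, and it satisfies \eqref{eq:kkt} in the market $a_t\oslash\omega$. Its trades are $v(i)(b_i^v-\omega(i)\one)$. By Theorem~\ref{thm:lower}, there is a subspace $V\ni\one$ with
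\[
\dim V+\sum_iv(i)\dist(b_i^v,V)\le K.
\]
Multiplying the $t$-th coordinate by $\ip{a_t,v}/\ip{a_t,u}\le2$ yields a subspace $V'$ with $\dim V'\le K$ and $\sum_iv(i)\dist(b_i,V')\le2K$.

If $v$ is uniform on a set of assets, at least half of them satisfy $\dist(b_i,V')\le4K$. Start with all assets and repeat on those not yet covered, at most $1+\log_2d$ times in total. The sum of these subspaces and $\R\one$ shows that $\kappa_\infty(u)\le K(1+\log_2d)+1+4K$.

\end{document}
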